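# One Random Matrix Suffices: A Short Proof that LIME and GLIME Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan, Tian and Li [1] bound the number of samples that LIME, GLIME and GLIME-Binomial need to come within $\epsilon$ of their limiting explanations. We derive all three bounds from one two-step argument. First, an error of $\epsilon$ or more forces the average of one centered random matrix to have Frobenius norm above $1/2$. Second, Markov's inequality shows that this event is exponentially unlikely. The proof cites no concentration theorem, takes no union bound, and never inverts a sample covariance matrix. It also improves the bounds: for LIME, the factor $d^5 2^{4d}e^{4/\sigma^2}$ multiplying $\epsilon^{-2}$ becomes $d\,2^de^{2/\sigma^2}$.

## 1 Introduction

How many perturbed inputs must be drawn before an explanation stops depending on the random seed? How much machinery does the answer require? LIME [2] explains a prediction by a weighted ridge regression on random perturbations of the input. GLIME [1] moves the weights into the sampling distribution. The main theoretical result of [1] is a sample complexity theorem for GLIME, with companion bounds for LIME and GLIME-Binomial.

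The proof in [1] follows Garreau and Mardaoui [4]. It computes the population covariance and its inverse, applies concentration inequalities separately to the two sides of the normal equations, and combines the results through a perturbation inequality for matrix inverses. General analyses of random design regression [7, 8] also control the sample covariance first and the residual afterwards.

These two tasks can be done at once. We append the residual, divided by $\epsilon$, to the covariance as one extra column. Both tasks then reduce to bounding the Euclidean length of one average.

The contributions are as follows.

- We prove a general convergence criterion for weighted ridge regression from first principles (Theorem 3.1, proved in Appendix B.1).
- We deduce the three bounds of [1], with explicit constants and better dependence on the parameters. The general bound no longer needs a special covariance structure.
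- Our bounds hold for every $\epsilon>0$ and display the lower-order terms that the $\Omega(\cdot)$ notation of [1] omits. We show that such terms cannot all be dropped.

## 2 Preliminary

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_{\rm op}$ for the operator norm. A sample is a feature vector $\mathbf z\in\mathbb R^d$, with weight $\pi=\pi(\mathbf z)\ge0$ and model output $y$. In [1], $\mathbf z$ and $y$ are written $\mathbf z'$ and $f(\mathbf z)$. Samples are i.i.d., and a bar denotes an average over $n$ of them. Throughout, $\epsilon>0$ and $\delta\in(0,1)$ are arbitrary.

### 2.2 A brief introduction to LIME and GLIME

**Feature attributions.** Given $\rho,\lambda\ge0$, an explanation is any

$$
\hat{\mathbf w}\in\arg\min_{\mathbf v}\ \frac1n\sum_{i=1}^n\pi_i\,(y_i-\mathbf v^\top\mathbf z_i)^2+\Big(\rho+\frac\lambda n\Big)\|\mathbf v\|^2. \tag{1}
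$$

This covers both conventions of [1]. Its LIME proof uses a vanishing penalty ($\rho=0$), and its GLIME proofs use a fixed one ($\lambda=0$). Put

$$
\boldsymbol\Sigma=\mathbb E[\pi\mathbf z\mathbf z^\top]+\rho\mathbf I,\qquad \boldsymbol\Gamma=\mathbb E[\pi y\mathbf z],\qquad \mathbf w=\boldsymbol\Sigma^{-1}\boldsymbol\Gamma .
$$

We say that **$n$ samples suffice** if, with probability at least $1-\delta$, every minimizer in (1) satisfies $\|\hat{\mathbf w}-\mathbf w\|<\epsilon$. Our theorems with $\delta=n^{-2}$ give $\hat{\mathbf w}\to\mathbf w$ almost surely, by the Borel–Cantelli lemma. So $\mathbf w$ is the limiting explanation of [1].

**Sample generation.** LIME draws $\mathbf z$ uniformly from $\{0,1\}^d$ and uses $\pi(\mathbf z)=\exp(-\|\mathbf 1-\mathbf z\|^2/\sigma^2)$. GLIME uses a general distribution and $\pi=1$. GLIME-Binomial is the case of independent Bernoulli$(p)$ coordinates, where

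$$p=\frac{1}{1+e^{-1/\sigma^2}}\in\Big(\frac12,1\Big).$$

### 2.3 The guarantees to be proved

Tan, Tian and Li state that the following sample sizes suffice. Their model outputs lie in $[0,1]$.

**(L)** For LIME (their Theorem 4.1, restated as B.4),
$$n=\Omega\big((1+\lambda)^2\epsilon^{-2}d^52^{4d}e^{4/\sigma^2}\log(4d/\delta)\big).$$

**(G)** For GLIME (their Theorem 4.2, restated as B.5),
$$n=\Omega\big(\epsilon^{-2}M^2\nu^2d^3\gamma^4\log(4d/\delta)\big).$$
Here $\mathbf S=\mathbb E[\mathbf z\mathbf z^\top]$ is invertible and of the form $(\alpha_1-\alpha_2)\mathbf I+\alpha_2\mathbf 1\mathbf 1^\top$, $\gamma=\|\mathbf S^{-1}\|$, and

$$
\|\mathbf z\|^2\le R,\qquad \big\|\mathbb E[(\mathbf z\mathbf z^\top-\mathbf S)^2]\big\|_{\rm op}\le\nu^2,\qquad |yz_j|\le M\ \text{ for all } j. \tag{2}
$$

**(B)** For GLIME-Binomial (their Corollary 4.3, restated as B.6),
$$n=\Omega\big(\epsilon^{-2}d^5e^{4/\sigma^2}\log(4d/\delta)\big).$$

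These expressions give the leading term for small $\epsilon$. The proofs in [1] also require $n\ge n_1$ for a threshold $n_1$ independent of $\epsilon$. Statement (G) is false if read with an absolute constant for all $\epsilon$, and it also needs $d\ge2$ (Appendix A.1). We therefore prove complete bounds for all $\epsilon$ and $d$, and read off (L), (G) and (B) from them.

## 3 A general convergence criterion

Let $r=y-\mathbf w^\top\mathbf z$ be the residual of the limiting explanation. Define the $d\times(d+1)$ matrices

$$
\mathbf Y=\pi\,\boldsymbol\Sigma^{-1}\mathbf z\,\big(-\mathbf z^\top,\ r/\epsilon\big),\qquad \mathbf X=\mathbf Y-\mathbb E\mathbf Y. \tag{3}
$$

**Theorem 3.1.** *Suppose that $\boldsymbol\Sigma$ and $\boldsymbol\Gamma$ exist and $\boldsymbol\Sigma$ is invertible. Let $K>0$ satisfy $\mathbb E\|\mathbf X\|^2\le K$ and $\|\mathbf X\|\le6K$ almost surely. Then $n$ samples suffice whenever*

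$$
n\ge24K\log(e/\delta)\qquad\text{and}\qquad n\ge4\lambda\|\boldsymbol\Sigma^{-1}\|_{\rm op}\big(1+\|\mathbf w\|/\epsilon\big).
$$

The proof is in Appendix B.1. Each result of the next section follows by finding a value of $K$.

## 4 Sample complexity of LIME and GLIME

### 4.1 One criterion gives all three bounds

We begin with LIME (proof in Appendix B.2).

**Theorem 4.1.** *For LIME with $|y|\le1$, $n$ samples suffice whenever*

$$
n\ge384\,(2p)^d\,e^{2/\sigma^2}\,d\,(d+\epsilon^{-2})\,\big(\lambda+\log(e/\delta)\big).
$$

Since $2p<2$ and $\lambda+\log(e/\delta)\le(1+\lambda)\log(4d/\delta)$, this gives (L) with constant $768$ for all $\epsilon\le(d2^d)^{3/2}e^{1/\sigma^2}$. For comparison, the proof shows that $\|\mathbf w\|\le2e^{1/(2\sigma^2)}$.

The general theorem comes next (proof in Appendix B.3).

**Theorem 4.2.** *Consider GLIME under (2), with any invertible $\mathbf S$. Put $\gamma=\|\mathbf S^{-1}\|$, $W=\sqrt d\,M\gamma$ and $\kappa=1+W/\epsilon$. Then $n$ samples suffice whenever*

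$$
n\ge24\big[(\gamma\nu+2)^2\kappa^2+\gamma R\kappa\big]\log(e/\delta)+4\lambda\gamma\kappa. \tag{4}
$$

*In particular, if $d\ge2$ and $\epsilon\le\epsilon_0:=W\min\{1,\gamma\nu^2/(R+\lambda)\}$, it is enough that*

$$
n\ge912\,\epsilon^{-2}M^2\nu^2d\,\gamma^4\log(e/\delta). \tag{5}
$$

This is (G) with $d$ in place of $d^3$, and with no $d$ inside the logarithm.

The calculation for LIME also covers its unweighted counterpart (Appendix B.2).

**Corollary 4.3.** *For GLIME-Binomial with $|y|\le1$, $n$ samples suffice whenever*

$$
n\ge384\,e^{2/\sigma^2}\,d\,(d+\epsilon^{-2})\,\big(\lambda+\log(e/\delta)\big).
$$

For any fixed penalty $\rho$, this gives (B) with constant $768$ for all $\epsilon\le d^{3/2}e^{1/\sigma^2}$. An additional penalty $\lambda/n$ costs at most a factor $1+\lambda$.

### 4.2 The exponential factor for LIME is necessary

Theorem 4.1 and Corollary 4.3 differ exactly by the factor $(2p)^d$. Tan, Tian and Li attribute LIME's slowness to the penalty overwhelming the small weights. That mechanism shows that this factor is needed (proof in Appendix B.4).

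**Proposition 4.4.** *Consider LIME with $\rho=0$, $\lambda>0$ and output $y=z_1$, the first coordinate of $\mathbf z$. If $n$ samples suffice for $\epsilon=\delta=1/2$, then $n\ge\lambda(2p)^d/8$.*

## 5 Related work

**Convergence of LIME.** Garreau and von Luxburg [3] introduced the scheme of concentrating both sides of the normal equations and then perturbing the inverse. It was adapted to images in [4] and is the scheme used in [1]. Agarwal et al. [5] analyze a continuous variant through the closed-form least squares solution. Koriche, Lagniez and Tran [6] give sample bounds for the fidelity of sparse linear explanations, a different measure of error. The fact that LIME's weights turn the uniform distribution into a product distribution is from [1], and we rederive it in one line.

**Random design regression.** The closest general arguments are those of Hsu, Kakade and Zhang [7] and Caponnetto and De Vito [8]. Even without response noise, [7] uses a matrix Bernstein inequality to invert the sample covariance and a vector Bernstein inequality for the residual. Treating the covariance error as a vector in Hilbert–Schmidt norm appears in [8], where inversion and residual are still handled separately. We claim a simpler proof than these, not better rates. Two other short arguments do not give the theorems above. The bound of Smale and Zhou [9] degenerates when the penalty is $\lambda/n$. That of Mourtada and Rosasco [10] is in expectation and assumes a well-specified linear model.

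**Origins of the two steps.** Letting the unknown error appear on both sides of an inequality is classical in the perturbation theory of linear systems [11, §7.1]. Our tail estimate is, up to constants, a case of the Pinelis–Sakhanenko inequality [12]. We prove it by the potential method of Pinelis [13], replacing $\cosh\|\mathbf x\|$ by $\exp\sqrt{1+\|\mathbf x\|^2}$. This function is familiar from the analysis of Langevin algorithms [14], and here it lets Jensen's inequality replace a second-derivative estimate. What we believe to be new is the reduction of the whole theorem to the single matrix (3).

## 6 Conclusion

The convergence theorems for LIME and GLIME follow from one algebraic identity and one application of Markov's inequality. The sampling distribution enters only through elementary norm estimates. The resulting bounds improve those of [1] and identify $(2p)^d$ as the exponential cost of weighting samples under the penalty $\lambda/n$. We have not tried to optimize the remaining factors.

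## A More discussions

The proofs in Appendix B do not depend on this appendix.

### A.1 Lower-order terms cannot all be dropped

In these examples $\rho=\lambda=0$.

**Large $\epsilon$.** As $\epsilon\to\infty$, each of (L), (G) and (B) eventually allows $n=1$. For $d\ge2$, the minimizers of (1) then form an unbounded set. So a term independent of $\epsilon$ is needed.

**Dimension one.** Let $z$ be uniform on $\{-1,1\}$ and $y=(1+z)/2$. Then (2) holds with $R=M=1$ and arbitrarily small $\nu$, so (G) allows $n=1$. But one sample gives $\hat w\in\{0,1\}$, while $w=1/2$. Bound (4) remains valid here.

**Dependence on $R$.** Let $d=2$ and $n\ge4$, and let $J$ be uniform on $\{1,2\}$. Independently of $J$, set $(\mathbf z,y)=(\sqrt n\,\mathbf e_J,0)$ with probability $n^{-2}$, and $(\mathbf z,y)=(\mathbf e_J,1)$ otherwise. Then

$$
\mathbf S=\tfrac12(1-n^{-2}+n^{-1})\mathbf I,\qquad \mathbb E[(\mathbf z\mathbf z^\top)^2]\preceq\mathbf I,\qquad w_1=w_2=\frac{n^2-1}{n^2-1+n}\ge\frac34 .
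$$

So the hypotheses of (G) hold with $M=\nu=1$, $\gamma^2\le8$ and $R=n$.

Suppose the sample contains $a$ copies of $\mathbf e_j$ and $b\ge1$ copies of $\sqrt n\,\mathbf e_j$. Then $\hat w_j=a/(a+nb)\le1/2$. Hence

$$\mathbb P\big(\|\hat{\mathbf w}-\mathbf w\|\ge1/4\big)\ge1-(1-n^{-2})^n\ge\frac1{2n}.$$

With an absolute constant, (G) would require only $O(\log n)$ samples for $\epsilon=1/4$ and $\delta=1/(4n)$. This is a contradiction for large $n$. So $R$ must enter the bound, as it does in (4).

### A.2 Comparison with the full thresholds of [1]

The LIME proof in [1] requires $n\ge\max\{n_1,n_2,n_3\}$. Here $n_3$ has the order stated in (L), and $n_1=2^5(1+\lambda)^2d^32^{2d}e^{2/\sigma^2}\log(4d/\delta)$. The threshold in Theorem 4.1 is $O(n_1+n_3)$ for every $\epsilon>0$, with an absolute constant.

The GLIME proof in [1] applies the matrix Hoeffding inequality with parameter $\nu$. That step needs the almost sure bound $\|\mathbf z\mathbf z^\top-\mathbf S\|_{\rm op}\le\nu$, which is stronger than the variance condition in (2). Our proof uses $R$ only to bound this same operator norm, so under the stronger assumption (4) holds with $\nu$ in place of $R$. For a fixed penalty and $d\ge2$, where $\gamma\nu\ge1$ by Appendix B.3, the threshold becomes

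$$O\big((\gamma^2\nu^2+\epsilon^{-2}M^2\nu^2d\gamma^4)\log(e/\delta)\big).$$

This is again $O(n_1+n_3)$ for every $\epsilon>0$, with the $n_1$ and $n_3$ of that proof.

## B Proofs

### B.1 Proof of Theorem 3.1

**A large error forces $\|\bar{\mathbf X}\|>1/2$.** For any $\mathbf v\in\mathbb R^d$, let $\mathbf u$ be the column vector $(\mathbf v-\mathbf w,\ \epsilon)\in\mathbb R^{d+1}$. By (3),

$$
\mathbf Y\mathbf u=\boldsymbol\Sigma^{-1}\pi\mathbf z\,(y-\mathbf v^\top\mathbf z),\qquad (\mathbb E\mathbf Y)\mathbf u=\mathbf w-\mathbf v+\rho\boldsymbol\Sigma^{-1}\mathbf v .
$$

These identities hold for all $\mathbf v$, so we may take $\mathbf v=\hat{\mathbf w}$. The gradient of (1) vanishes there, which gives $\bar{\mathbf Y}\mathbf u=(\rho+\lambda/n)\boldsymbol\Sigma^{-1}\hat{\mathbf w}$. Subtracting, and writing $\boldsymbol\Delta=\hat{\mathbf w}-\mathbf w$,

$$
\bar{\mathbf X}\mathbf u=\boldsymbol\Delta+\frac\lambda n\boldsymbol\Sigma^{-1}\hat{\mathbf w}. \tag{6}
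$$

Suppose $\|\boldsymbol\Delta\|\ge\epsilon$. Then $\|\mathbf u\|\le\sqrt2\|\boldsymbol\Delta\|$ and $\|\hat{\mathbf w}\|\le(1+\|\mathbf w\|/\epsilon)\|\boldsymbol\Delta\|$. By the second condition on $n$, the last term of (6) has norm at most $\|\boldsymbol\Delta\|/4$. Therefore $\|\bar{\mathbf X}\|\ge3/(4\sqrt2)>1/2$.

**The event $\|\bar{\mathbf X}\|>1/2$ is rare.** Regard matrices as Euclidean vectors. Put $\mathbf h=\mathbf X/(6K)$ and $\varphi(\mathbf x)=\sqrt{1+\|\mathbf x\|^2}$. Fix $\mathbf x$ and let $D=\varphi(\mathbf x+\mathbf h)-\varphi(\mathbf x)$.

Since $\varphi(\mathbf x)$ is the length of $(1,\mathbf x)$, the triangle inequality gives $|D|\le\|\mathbf h\|\le1$. Since $\mathbb E\mathbf h=0$ and $\varphi\ge1$, Jensen's inequality gives

$$
\mathbb ED\le\sqrt{\varphi(\mathbf x)^2+\mathbb E\|\mathbf h\|^2}-\varphi(\mathbf x)\le\tfrac12\mathbb E\|\mathbf h\|^2 .
$$

Now $e^t\le1+t+t^2$ on $[-1,1]$, and $\mathbb E\|\mathbf h\|^2\le1/(36K)$. Thus

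$$\mathbb Ee^D\le1+\tfrac32\mathbb E\|\mathbf h\|^2\le e^{1/(24K)}.$$

Starting from $\varphi(\mathbf 0)=1$, add the independent copies $\mathbf h_1,\dots,\mathbf h_n$ one at a time, conditioning on the preceding sum. This yields $\mathbb E\exp\varphi(\sum_i\mathbf h_i)\le e^{1+n/(24K)}$. If $\|\bar{\mathbf X}\|>1/2$, then $\varphi(\sum_i\mathbf h_i)>n/(12K)$. By Markov's inequality,

$$
\mathbb P\big(\|\bar{\mathbf X}\|>1/2\big)\le e^{1-n/(24K)}\le\delta. \qquad\square
$$

### B.2 Proof of Theorem 4.1 and Corollary 4.3

Let $\tilde{\mathbb E}$ denote expectation under independent Bernoulli$(p)$ coordinates. For LIME,

$$2^{-d}\pi(\mathbf z)=(2p)^{-d}\prod_jp^{z_j}(1-p)^{1-z_j}.$$

So both methods satisfy $0\le\pi\le1$ and $\mathbb E[\pi g]=Z\,\tilde{\mathbb E}g$ for every function $g$ of $\mathbf z$. Here $Z=(2p)^{-d}$ for LIME and $Z=1$ for GLIME-Binomial. Put

$$
m=\frac1{p(1-p)}\in\big[4,\,4e^{1/\sigma^2}\big],\qquad K=\frac{m^2d\,(d+\epsilon^{-2})}{Z}.
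$$

**Bounding $\boldsymbol\Sigma^{-1}$, $\mathbf w$ and $r$.** A second moment is at least the variance, so $\tilde{\mathbb E}(\mathbf v^\top\mathbf z)^2\ge\|\mathbf v\|^2/m$ for all $\mathbf v$. Hence $\boldsymbol\Sigma$ is invertible and $\|\boldsymbol\Sigma^{-1}\|_{\rm op}\le m/Z$.

The equation $\mathbf w^\top\boldsymbol\Sigma\mathbf w=\mathbf w^\top\boldsymbol\Gamma$ says that $Z\,\tilde{\mathbb E}[r\,\mathbf w^\top\mathbf z]=\rho\|\mathbf w\|^2\ge0$. Expanding $y^2=(\mathbf w^\top\mathbf z+r)^2$ then gives $\tilde{\mathbb E}(\mathbf w^\top\mathbf z)^2+\tilde{\mathbb E}r^2\le1$. Consequently

$$\tilde{\mathbb E}r^2\le1,\qquad\|\mathbf w\|\le\sqrt m,\qquad|r|\le1+\sqrt{md}\le2\sqrt{md}.$$

**Checking the criterion.** The matrix $\mathbf Y$ is an outer product, $\|\mathbf z\|^2\le d$ and $\pi^2\le\pi$. Therefore

$$\|\mathbf Y\|^2\le\pi\,(m/Z)^2\,d\,(d+r^2/\epsilon^2).$$

Taking expectations gives $\mathbb E\|\mathbf X\|^2\le\mathbb E\|\mathbf Y\|^2\le K$. Also, $m\ge4$ implies $1+2\sqrt m/\epsilon\le m(1+\epsilon^{-2})$, so

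$$
\max\Big\{\|\mathbf Y\|,\ \|\boldsymbol\Sigma^{-1}\|_{\rm op}\big(1+\|\mathbf w\|/\epsilon\big)\Big\}\le\frac{md}Z\Big(1+\frac{2\sqrt m}\epsilon\Big)\le K .
$$

In particular $\|\mathbf X\|\le2K$. By Theorem 3.1, any $n\ge24K(\lambda+\log(e/\delta))$ suffices. Both statements follow from $m^2\le16e^{2/\sigma^2}$. $\square$

### B.3 Proof of Theorem 4.2

**Checking the criterion.** Since $\boldsymbol\Sigma=\mathbf S+\rho\mathbf I$, we have $\|\boldsymbol\Sigma^{-1}\|_{\rm op}\le\|\boldsymbol\Sigma^{-1}\|\le\gamma$. So the vector $\mathbf b=\boldsymbol\Sigma^{-1}y\mathbf z$ and its mean $\mathbf w$ both have norm at most $W$. With $\mathbf A=\boldsymbol\Sigma^{-1}(\mathbf S-\mathbf z\mathbf z^\top)$,

$$
\mathbf X=\big(\mathbf A,\ (\mathbf A\mathbf w+\mathbf b-\mathbf w)/\epsilon\big),\qquad\text{so}\qquad\|\mathbf X\|\le(\|\mathbf A\|+2)\,\kappa .
$$

Both $\mathbf S$ and $\mathbf z\mathbf z^\top$ lie between $0$ and $R\mathbf I$ in the semidefinite order. Hence $\|\mathbf S-\mathbf z\mathbf z^\top\|_{\rm op}\le R$ and $\|\mathbf A\|\le\gamma R$. Moreover,

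$$
\mathbb E\|\mathbf A\|^2=\operatorname{tr}\big(\boldsymbol\Sigma^{-1}\,\mathbb E[(\mathbf z\mathbf z^\top-\mathbf S)^2]\,\boldsymbol\Sigma^{-1}\big)\le\gamma^2\nu^2. \tag{7}
$$

Thus $K=(\gamma\nu+2)^2\kappa^2+\gamma R\kappa$ bounds both $\mathbb E\|\mathbf X\|^2$ and $\|\mathbf X\|$. Finally, $\|\boldsymbol\Sigma^{-1}\|_{\rm op}(1+\|\mathbf w\|/\epsilon)\le\gamma\kappa$. Theorem 3.1 now gives (4).

**The leading term.** Let $d\ge2$. The matrix $\mathbf I-\mathbf S^{-1}\mathbf z\mathbf z^\top$ fixes a nonzero vector orthogonal to $\mathbf z$, so its norm is at least $1$. Applying (7) with $\rho=0$ gives $\gamma\nu\ge1$, and so $(\gamma\nu+2)^2\le9\gamma^2\nu^2$.

For $\epsilon\le\epsilon_0$ we have $\kappa\le2W/\epsilon$ and $R+\lambda\le\gamma\nu^2W/\epsilon$. The right side of (4) is then at most

$$24\,(36+2)\,\gamma^2\nu^2W^2\epsilon^{-2}\log(e/\delta),$$

which is the right side of (5). $\square$

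### B.4 Proof of Proposition 4.4

Here $\mathbf w=\mathbf e_1$. Comparing $\hat{\mathbf w}$ with $\mathbf v=\mathbf 0$ in (1) gives $\lambda\|\hat{\mathbf w}\|^2\le\sum_i\pi_i$. Since $\mathbb E\pi=(2p)^{-d}$, Markov's inequality yields

$$
\frac12\le\mathbb P\Big(\|\hat{\mathbf w}-\mathbf e_1\|<\frac12\Big)\le\mathbb P\Big(\|\hat{\mathbf w}\|^2>\frac14\Big)\le\frac{4n}{\lambda(2p)^d}. \qquad\square
$$
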